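# Almost Every Edit Spills Over: Sharp Geometric Limits of Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a model on $m$ examples also changes its predictions elsewhere. Awasthi, Gupta, Kumar and Vijayaraghavan bound this *spillover* from below by the least eigenvalue of the population tangent kernel on the fine-tuning tangent space. The same eigenvalue limits the size of the edits that their theorem covers, so a single weak direction can make the theorem vacuous.

We prove a lower bound for non-linear models that uses the whole spectrum. For worst-case edits, it strengthens the earlier theorem and removes all powers of the condition number from its hypotheses. For an arbitrary edit plus Gaussian label noise, it replaces the least eigenvalue by the *trace*, in both the hypothesis and the conclusion, and tolerates at least $\sqrt m$ times more population curvature. In this range the linearization error can be much larger than the linear prediction. The bound holds at every stopping time of gradient descent. Explicit constructions show that the two thresholds on the edit size are optimal up to universal constants, as is the exponent of the failure probability between them.

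## 1 Introduction

A fine-tuning run is usually meant to change one narrow behavior, and it often changes many others. Emergent misalignment is a prominent example (Betley et al., 2026). Awasthi et al. (2026) call such off-target change *fine-tuning spillover* and give a geometric reason for it. Their Theorem 7 considers gradient descent (GD) on the squared loss of a smooth model, with initial residual $r_0$ and output scale $\alpha$. It states that in the lazy regime

$$
\mathrm{Spill}\ \ge\ c\Big(\frac{\gamma_{\rm ov}\|r_0\|}{\alpha\sigma_{\max}}\Big)^2
\quad\text{provided}\quad
\frac{\|r_0\|}{\alpha}\le c\min\Big\{\frac{\gamma_{\rm ov}\sigma_{\min}^4}{\Lambda\beta_S\sigma_{\max}^2},\ \frac{\gamma_{\rm ov}\sigma_{\min}^4}{\beta\sigma_{\max}^3}\Big\}. \tag{1}
$$

Here $\sigma_{\min},\sigma_{\max}$ are the extreme singular values of the fine-tuning Jacobian. The parameters $\beta_S,\beta$ measure curvature on the sample and on the population. The norm of the population tangent kernel is $\Lambda^2$, and $\gamma_{\rm ov}^2$ is its least eigenvalue on the fine-tuning tangent space.

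Adding examples can only decrease $\gamma_{\rm ov}$, and this hurts (1) twice: the bound gets smaller, and it applies to fewer edits. The second loss is harder to repair. Beyond the permitted range, the non-linear terms can be large enough to cancel the linear one.

> *How large must an edit be before non-linearity can cancel its spillover? Past that point, for how many edits can the cancellation happen?*

**Geometric Framework.** We keep the setting of Awasthi et al., with $m$ examples, $k$ outputs and $N=mk$. We use all the eigenvalues $\gamma_1^2\ge\dots\ge\gamma_N^2=\gamma_{\rm ov}^2$ of the restricted kernel. Their sum $\Gamma^2$ is the *total overlap*. It is at least $N\gamma_{\rm ov}^2$, and adding examples can only increase it. Two measures of non-linearity appear:

$$
b=\beta+\frac{\Lambda\beta_S}{\sigma_{\min}},\qquad b_F=\sqrt k\,\beta+\frac{\Lambda_F\beta_S}{\sigma_{\min}},
$$

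where $\Lambda_F^2\le N\Lambda^2$ is the sum of the $N$ largest eigenvalues of the population kernel. The *size* of an edit is the length of the shortest update that fits it in the linearized model. It is at most $\|r_0\|/(\alpha\sigma_{\min})$.

**Main Result.** The two questions are governed by two different thresholds.

**Theorem 1** (Theorems 6 and 10, Informal)**.** *Consider edits of size at most $R$ in the lazy regime.*

1. *If $bR\le c\gamma_{\rm ov}$, then every edit has spillover at least $\frac14\gamma_{\rm ov}^2\times(\text{size})^2$.*
2. *If $b_FR\le c\Gamma$, then any edit perturbed by Gaussian noise of variance $s^2$ per coordinate has spillover $\Omega(\Gamma^2s^2/\sigma_{\max}^2)$, except with small probability. This holds even when $\gamma_{\rm ov}=0$.*
3. *Both statements become false when $c$ is replaced by a large universal constant.*

We also determine what happens between the thresholds. Take a perfectly conditioned problem with $\beta_S=0$, and let $\nu=\beta R/\gamma_{\rm ov}$. Call an edit *exceptional* if its spillover is below a small constant times $\gamma_{\rm ov}^2\times(\text{size})^2$. For Gaussian edits of size about $R$, the worst case over models is as follows.

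| Range | Exceptional edits |
|---|---|
| $\nu\le c$ | none |
| $C\le \nu\le c\sqrt m$ | a fraction $\exp(-\Theta(mk/\nu))$ |
| $\nu\ge C\sqrt m$ | every edit of size at least $R/8$ |

The bound (1) covers only the first row.

**Summary of Contributions.**

- We define the overlap spectrum at every stopping time. Finite stopping times need no rank assumption (Section 2).
- We prove the two lower bounds. The main step is a small-ball inequality for non-linear maps, applied to the map from labels to off-target predictions (Section 3).
- We construct models that match both thresholds and the exponent between them (Section 4).

Appendix A discusses related work, and Appendix B treats two-layer networks.

## 2 A Geometric Framework

Let $f_\theta:\mathbb R^d\to\mathbb R^k$ be continuously differentiable in $\theta\in\mathbb R^n$, with Jacobian $J_x(\theta)\in\mathbb R^{k\times n}$ and pre-trained parameters $\theta_0$. Unmarked norms are Euclidean, Hilbert-space or operator norms, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. The letters $c,C$ denote positive universal constants, which may change between occurrences.

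**Fine-Tuning Tangent Space.** Stack the outputs, labels and Jacobians of the $m$ examples into $F_S(\theta),y_S\in\mathbb R^N$ and $J_S(\theta)\in\mathbb R^{N\times n}$. Write $J=J_S(\theta_0)$. Let $\sigma_{\min}^2,\sigma_{\max}^2$ be the extreme eigenvalues of $JJ^\top$. The tangent space is the row span of $J$, and $\Pi_S$ is the orthogonal projection onto it.

We run GD with step size $\eta$ on $\frac12\|\alpha F_S(\theta)-y_S\|^2$. The *edit* is $e=y_S/\alpha-F_S(\theta_0)=-r_0/\alpha$. With $h=\eta\alpha^2$, the displacement $\Delta_t=\Delta_t(e)=\theta_t-\theta_0$ obeys

$$
\Delta_{t+1}=\Delta_t-hJ_S(\theta_t)^\top u_t,\qquad u_t=F_S(\theta_t)-F_S(\theta_0)-e. \tag{2}
$$

We assume throughout that $h\sigma_{\max}^2\le 1/2$.

**Stopping Time and Edit Size.** The fine-tuned model is $\widehat\theta=\theta_T$ for a fixed $T\in\{1,2,\dots,\infty\}$, where $\theta_\infty$ is the limit. Put

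$$
\mu=\frac1{hT},\quad G=JJ^\top+\mu I,\quad \sigma_-^2=\sigma_{\min}^2+\mu,\quad\sigma_+^2=\sigma_{\max}^2+\mu,\quad \|e\|_*=\|G^{-1/2}e\|.
$$

We assume $\sigma_->0$, which is automatic for finite $T$. In the linearized model the displacement would be $L_te$, where

$$
L_t=h\sum_{j=0}^{t-1}(I-hJ^\top J)^jJ^\top .
$$

Let $U=L_TG^{1/2}$.

The setting of (1) is $T=\infty$, and a first reading may be confined to it. Then $\mu=0$, $L_T$ is the pseudoinverse $J^+$, and $\|e\|_*=\|J^+e\|$ is the size of the edit. The columns of $U$ form an orthonormal basis of the tangent space.

For every $T$ we have

$$
\|L_te\|\le\sqrt2\,\|e\|_*\quad(t\le T),\qquad UU^\top\succeq J^\top G^{-1}J. \tag{3}
$$

Indeed, a singular value $x>0$ of $J$ gives $L_tG^{1/2}$ the squared singular value $(1-(1-hx^2)^t)^2(1+\mu/x^2)$. This proves (3) for $T=\infty$. For finite $T$, put $y=x^2/\mu$ and use $y/(1+y)\le1-(1-hx^2)^T\le\min\{1,y\}$.

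**Spillover Loss.** Expectations over $x$ refer to the evaluation distribution.

**Definition 2** (Spillover; Awasthi et al., 2026)**.** $\mathrm{Spill}(e)=\frac12\mathbb E_x\|f_{\widehat\theta}(x)-f_{\theta_0}(x)\|^2$.

**Population Tangent Kernel and Overlap Spectrum.** Let $K=\mathbb E_x[J_x(\theta_0)^\top J_x(\theta_0)]$, assumed finite. Let $\Lambda^2=\|K\|$, and let $\Lambda_F^2$ be the sum of the $\min\{N,n\}$ largest eigenvalues of $K$.

**Definition 3** (Overlap Spectrum)**.** *Let $\gamma_1\ge\dots\ge\gamma_N\ge0$ be the square roots of the eigenvalues of $U^\top KU$. The* total overlap *and its truncation at level $\ell>0$ are given by*

$$
\Gamma^2=\sum_i\gamma_i^2,\qquad \Gamma_\ell^2=\sum_i\min\{\gamma_i,\ell\}^2 .
$$

For $T=\infty$ we have $\gamma_N=\gamma_{\rm ov}$ and $\Gamma^2=\operatorname{tr}(\Pi_SK)$. For every $T$, (3) gives a bound in terms of cross-kernel entries alone:

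$$
\Gamma^2\ \ge\ \sigma_+^{-2}\operatorname{tr}(JKJ^\top)=\sigma_+^{-2}\sum_{i=1}^m\mathbb E_x\|J_x(\theta_0)J_{x_i}(\theta_0)^\top\|_F^2 . \tag{4}
$$

## 3 Main Result

**Intuition in the Linear Setting.** For a linear model, $2\,\mathrm{Spill}(e)=\|K^{1/2}Uz\|^2$ with $z=G^{-1/2}e$. If $e$ contains Gaussian noise of variance $s^2$, then $z$ has variance at least $s^2/\sigma_+^2$ in every direction. The expected spillover is therefore at least $\Gamma^2s^2/(2\sigma_+^2)$.

**Challenges in the Non-Linear Setting.** For a random edit of size $R$, the linear term has norm about $\Gamma R/\sqrt N$. The Taylor remainder may have norm about $\beta R^2$. At the threshold $\sqrt k\beta R\approx\Gamma$, the remainder can thus be $\sqrt m$ times the linear term, and the triangle inequality gives nothing.

We instead compare the *derivatives* of the two terms with respect to the labels. Cancelling the linear term for most edits requires a derivative of Frobenius norm about $\Gamma$. The remainder supplies only $O(b_FR)$. To use this, we must control how the entire GD trajectory depends on the labels.

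**Assumption 4** (Local Smoothness)**.** *For all $\theta$ in the closed ball $\mathcal B(\theta_0,\rho_0)$,*

$$
\|J_S(\theta)-J\|\le\beta_S\|\theta-\theta_0\|,\qquad \mathbb E_x\|J_x(\theta)-J_x(\theta_0)\|^2\le\beta^2\|\theta-\theta_0\|^2. \tag{5}
$$

This is Assumption 5 of Awasthi et al. When comparing two runs, we use its first half in the usual two-point form:

$$
\|J_S(\theta)-J_S(\theta')\|\le\beta_S\|\theta-\theta'\|\qquad\text{for }\theta,\theta'\in\mathcal B(\theta_0,\rho_0). \tag{6}
$$

Remark 9 explains what remains true without (6). We call a radius $R>0$ *lazy* if

$$
R\le\rho_0/2\qquad\text{and}\qquad \delta:=\beta_SR/\sigma_-\le c,
$$

for a sufficiently small universal $c$.

**Lemma 5** (Dependence of GD on the Labels)**.** *Suppose Assumption 4 holds, $R$ is lazy, and $\|e\|_*,\|e'\|_*\le R$. Suppose also that either $e'=0$ or (6) holds. Then for all $t\le T$,*

$$
\|\Delta_t(e)-\Delta_t(e')-L_t(e-e')\|\le C\delta\,\|e-e'\|_*, \tag{7}
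$$

*and $\|\Delta_t(e)-\Delta_t(e')\|\le2\|e-e'\|_*$. If $T=\infty$, then GD converges and fits the edit exactly.*

*Proof.* Divide $F_S$ and the edits by $\sigma_-$, and multiply $h$ by $\sigma_-^2$. This preserves the iterates, $L_te$ and $\|e\|_*$. We may therefore assume $\sigma_{\min}^2+\mu=1$ and $\beta_S=\delta/R$. In particular, $h=h\sigma_{\min}^2+1/T\le2$.

Primes refer to the run on $e'$. Set

$$
D=\|e-e'\|_*,\quad d_j=\Delta_j-\Delta_j',\quad v_j=u_j-u_j',\quad a_j=(D/R)u_j',\quad J_j=J_S(\theta_j).
$$

We use induction, starting from $d_0=0$. Suppose $t<T$ and $\|d_j\|\le2D$ for all $j\le t$. We will show that

$$
\sum_{j\le t}h\|v_j\|^2\le CD^2,\qquad\sum_{j\le t}h\|v_j\|\le CD, \tag{8}
$$

and then that (7) holds at time $t+1$, with constants independent of $t$. By (3), this gives $\|d_{t+1}\|\le(\sqrt2+C\delta)D\le2D$ and closes the induction.

The argument is run twice. In the first pass $e'=0$, so $\Delta_j'=0$ and $u_j'=a_j=0$. Every use of (6) below concerns a term multiplied by $u'_j$, so this pass does not need (6). In the second pass $e'$ is arbitrary, and the first pass applies to each of $e$ and $e'$. In both passes, therefore, the iterates up to time $t$ lie in $\mathcal B(\theta_0,2R)$, and

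$$
\sum_{j\le t}h\|a_j\|^2\le CD^2,\qquad\sum_{j\le t}h\|a_j\|\le CD. \tag{9}
$$

On that ball $\|J_S(\theta)-J\|\le2\delta$. For $j\le t$, the fundamental theorem of calculus and (2) give

$$
\begin{aligned}
v_j&=Jd_j-(e-e')+n_j, &\|n_j\|&\le4\delta D,\\
d_{j+1}&=d_j-hJ^\top v_j-hp_j,\qquad &\|p_j\|&\le2\delta(\|v_j\|+\|a_j\|),
\end{aligned} \tag{10}
$$

where $p_j=(J_j-J)^\top v_j+(J_j-J_j')^\top u_j'$.

*Step 1: early iterations.* Let $t_1=\lceil2/h\rceil$, so that $2\le ht_1\le4$. Write $e-e'=Jw+\xi$ with $w=J^\top G^{-1}(e-e')$ and $\xi=\mu G^{-1}(e-e')$. Both $w$ and $\xi$ have norm at most $D$. Hence $\|d_j-w\|\le3D$ and $\|J(d_j-w)-v_j\|\le2D$. Expanding the square and using $2h\|J\|^2\le1$ and $h\le 2$, we get

$$
\begin{aligned}
\|d_{j+1}-w\|^2-\|d_j-w\|^2&\le-h\|v_j\|^2+4hD\|v_j\|+6hD\|p_j\|+4h\|p_j\|^2\\
&\le-\tfrac h2\|v_j\|^2+Ch(D^2+\|a_j\|^2).
\end{aligned}
$$

Summing and using (9) gives $\sum_{j\le\min\{t,t_1-1\}}h\|v_j\|^2\le CD^2$. By Cauchy–Schwarz, the corresponding sum of $h\|v_j\|$ is at most $CD$. This proves (8) when $t<t_1$.

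*Step 2: late iterations.* Suppose $t\ge t_1$. Then $hT>2$, so $\sigma_{\min}^2>1/2$, and $\|y\|\le\sqrt2\|J^\top y\|$ for all $y\in\mathbb R^N$. Any matrix $P$ with $\|P-J\|\le2\delta$ therefore satisfies

$$
\|(P-J)^\top y\|\le3\delta\|J^\top y\|,\qquad \|P\|\le(1+3\delta)\|J\|.
$$

For two such matrices $P,Q$ and $y^+=y-hPQ^\top y$, it follows that

$$
\|y^+\|^2\le\|y\|^2-(\tfrac32-C\delta)h\|J^\top y\|^2\le\|y\|^2-h\|J^\top y\|^2,\qquad\|J^\top y^+\|\le2\|J^\top y\|. \tag{11}
$$

For $j<t$, let $\bar J_j$ be the average of $J_S$ over the segment $[\theta_j,\theta_{j+1}]$. Then

$$
a_{j+1}=a_j-h\bar J_j'J_j'^\top a_j,\qquad v_{j+1}=v_j-h\bar J_jJ_j^\top v_j-h\zeta_j,
$$

where

$$
\zeta_j=\bar J_j(J_j-J_j')^\top u_j'+(\bar J_j-\bar J_j')J_j'^\top u_j'.
$$

By (6), both matrix differences have norm at most $2\delta D/R$. Thus $|\langle y,\zeta_j\rangle|\le C\delta\|J^\top y\|\|J^\top a_j\|$ for every $y$. In particular, $\|\zeta_j\|\le C\delta\|J\|\|J^\top a_j\|$. Together with (11), these bounds show that $V_j=\|v_j\|^2+\|a_j\|^2$ satisfies

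$$
V_{j+1}\le V_j-(1-C\delta)h\big(\|J^\top v_j\|^2+\|J^\top a_j\|^2\big)\le(1-h/4)V_j\qquad(j<t).
$$

By monotonicity, Step 1 and (9), $2V_{t_1}\le\sum_{j<t_1}hV_j\le CD^2$. Summing the geometric series from $t_1$ to $t$ proves (8).

*Step 3: comparison with the linear dynamics.* Unrolling (10) gives

$$
d_{t+1}-L_{t+1}(e-e')=-\sum_{j\le t}h(I-hJ^\top J)^{t-j}(J^\top n_j+p_j).
$$

By (8) and (9), the terms $p_j$ contribute at most $C\delta D$. For the other terms, fix $0\le i\le t$ and put $\tau=(i+1)h$, so that $\mu\tau\le1$. Every singular value $x$ of $J$ satisfies

$$
x(1-hx^2)^i\le2x\exp(-\tau x^2)\le2\tau^{-1/2}\exp(-\tau\sigma_{\min}^2/2)\le4\tau^{-1/2}\exp(-\tau/2).
$$

The last function of $\tau$ is decreasing and integrable on $(0,\infty)$. Hence $\sum_{i\le t}h\|(I-hJ^\top J)^iJ^\top\|\le C$, and the terms $n_j$ also contribute at most $C\delta D$. This proves (7) at time $t+1$.

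Finally, if $T=\infty$, the first pass gives $\sum_j\|u_j\|<\infty$. So the iterates converge, the residual tends to zero, and the bounds pass to the limit. ∎

We can now state the main theorem. For general $T$, set

$$
b=\beta+\Lambda\beta_S/\sigma_-,\qquad b_F=\sqrt k\,\beta+\Lambda_F\beta_S/\sigma_-\ \ge\ b .
$$

**Theorem 6** (Spectral Spillover Bound)**.** *Suppose Assumption 4 holds and $R$ is lazy.*

**(i) Every edit.** *If $\|e\|_*\le R$, then*

$$
\Big|\sqrt{2\,\mathrm{Spill}(e)}-\|K^{1/2}L_Te\|\Big|\le Cb\|e\|_*^2 .
$$

*If moreover $bR\le c\gamma_N$, then*

$$
\mathrm{Spill}(e)\ge\tfrac14\gamma_N^2\|e\|_*^2\ge\frac14\Big(\frac{\gamma_N\|r_0\|}{\alpha\sigma_+}\Big)^2 .
$$

**(ii) Almost every edit.** *Suppose also that (6) holds. Let $0<\ell\le\gamma_1$, and assume*

$$
b_FR\le c\,\Gamma_\ell . \tag{12}
$$

*Let $e\sim\mathcal N(\bar e,s^2I_N)$, for any $\bar e\in\mathbb R^N$ and $s>0$. Then for every $\lambda\in(0,1)$,*

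$$
\Pr\Big[\|e\|_*\le R\ \text{ and }\ \mathrm{Spill}(e)\le\frac{\lambda^2}{50}\cdot\frac{\Gamma_\ell^2s^2}{\sigma_+^2}\Big]\le\lambda^q,\qquad q=\max\Big\{1,\frac{c\,\Gamma_\ell^2}{\ell(\ell+bR)}\Big\}. \tag{13}
$$

Part (i) contains (1). To see this, take $T=\infty$, $R=\|J^+e\|\le\|r_0\|/(\alpha\sigma_{\min})$ and $\kappa=\sigma_{\max}/\sigma_{\min}$. The lazy-regime condition of Awasthi et al. is

$$
\|r_0\|/\alpha\le c\min\{\rho_0\sigma_{\min}^2/\sigma_{\max},\ \sigma_{\min}^3/(\beta_S\sigma_{\max})\},
$$

and it makes $R$ lazy. The hypotheses in (1) give $R\Lambda\beta_S/\sigma_{\min}\le c\gamma_{\rm ov}/\kappa^2$ and $\beta R\le c\gamma_{\rm ov}/\kappa^3$. Part (i) drops the factors $\kappa^2$ and $\kappa^3$, and its conclusion is larger by a factor of up to $\kappa^2$.

In part (ii), the choice $R=\|\bar e\|_*+2s\sqrt N/\sigma_-$ makes $\|e\|_*\le R$ hold with probability at least $1-\exp(-N/2)$. Two levels $\ell$ are of particular interest.

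- **The level $\ell=\gamma_1$.** Here $\Gamma_\ell=\Gamma$, and the least eigenvalue plays no role. If $\bar e=0$, then $\Gamma^2s^2=(\Gamma^2/N)\,\mathbb E\|r_0\|^2/\alpha^2$. So (13) has the form of (1), with the mean eigenvalue in place of the least.
- **The level $\ell=\gamma_N>0$.** Here $\Gamma_\ell^2=N\gamma_N^2$, and (12) follows from $R(\beta/\sqrt m+\Lambda\beta_S/\sigma_-)\le c\gamma_N$. This allows $\sqrt m$ times more population curvature than part (i). The exponent is $q\ge cN/(1+bR/\gamma_N)$.

Letting $\lambda\to0$ shows that under (12), the edits with $\|e\|_*\le R$ and zero spillover form a Lebesgue-null set.

The proof takes place in the Hilbert space $\mathcal H$ of square-integrable $\mathbb R^k$-valued functions of the evaluation input. Define

$$
\Phi(\Delta)=f_{\theta_0+\Delta}-f_{\theta_0},\qquad (A\Delta)(x)=J_x(\theta_0)\Delta,\qquad M=AU.
$$

Then $A^*A=K$, and $M$ has singular values $\gamma_1,\dots,\gamma_N$. For $\|z\|\le R$, put

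$$
\Delta(z)=\Delta_T(G^{1/2}z),\qquad\mathcal E(z)=\Phi(\Delta(z))-Mz .
$$

Thus $\sqrt{2\,\mathrm{Spill}(e)}=\|Mz+\mathcal E(z)\|$ for $z=G^{-1/2}e$. We use Rademacher's theorem in the following form: a Lipschitz map from an open subset of $\mathbb R^N$ into a Hilbert space is differentiable almost everywhere (Benyamini and Lindenstrauss, 2000, Chapter 6).

**Lemma 7** (The Non-Linear Terms and Their Derivative)**.** *Suppose Assumption 4 holds and $R$ is lazy. Then $\|\mathcal E(z)\|\le Cb\|z\|^2$. If (6) also holds, then $\mathcal E$ is Lipschitz, and almost everywhere*

$$
\|D\mathcal E\|\le CbR,\qquad\|D\mathcal E\|_F\le Cb_FR .
$$

*Proof.* Let $\psi(z)=\Delta(z)-Uz$, so that $\mathcal E=A\psi+(\Phi-A)\circ\Delta$. Integrating (5) along segments and applying Minkowski's inequality shows that $\Phi-A$ is $\beta\rho$-Lipschitz on the ball of radius $\rho\le\rho_0$ about $0$. It vanishes at $0$.

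Lemma 5, with $e'=0$ and radius $\|z\|$, gives $\|\psi(z)\|\le C\beta_S\|z\|^2/\sigma_-$ and $\|\Delta(z)\|\le2\|z\|$. The first claim follows.

Under (6), Lemma 5 says that $\psi$ is $C\delta$-Lipschitz and $\Delta$ is $2$-Lipschitz. Hence $\mathcal E$ is Lipschitz. Consider a point where both $\psi$ and $\mathcal E$ are differentiable. A sequence of difference quotients that converges in $\mathcal H$ has a subsequence that converges for almost every $x$. So the pointwise chain rule identifies the derivative:

$$
(D\mathcal E\,y)(x)=J_x(\theta_0)\,D\psi\,y+\big(J_x(\theta_0+\Delta(z))-J_x(\theta_0)\big)D\Delta\,y .
$$

The first summand has operator norm at most $C\delta\Lambda$. Its Frobenius norm is at most $C\delta\Lambda_F$, because $D\psi$ has rank at most $N$. By (5), the second summand has operator norm at most $4\beta R$. Its Frobenius norm is at most $4\sqrt k\beta R$, because a matrix $B$ with $k$ rows satisfies $\|B\|_F^2\le k\|B\|^2$. ∎

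The next lemma converts these derivative bounds into anti-concentration. It assumes nothing about the size of the perturbation itself. The proof adapts the divergence computation for the field $g/\|g\|^2$ in Stein (1981).

**Lemma 8** (Non-Linear Small-Ball Inequality)**.** *Let $M:\mathbb R^N\to\mathcal H$ be linear with singular values $\gamma_1\ge\dots\ge\gamma_N$, and let $0<\ell\le\gamma_1$. Let $H:\mathbb R^N\to\mathcal H$ be Lipschitz. Suppose that almost everywhere*

$$
\|DH-M\|\le\tau_0,\qquad\|DH-M\|_F\le\Gamma_\ell/8,
$$

*where $\tau_0\le\Gamma_\ell/8$. Put $q_0=\Gamma_\ell^2/(4\ell(\ell+\tau_0))$. Then for $g\sim\mathcal N(0,I_N)$ and $\lambda\in(0,1)$,*

$$
\Pr\big[\|H(g)\|\le\lambda\Gamma_\ell/5\big]\le\lambda^{\max\{1,q_0\}} .
$$

*Proof.* Write a singular value decomposition $M=\sum_{\gamma_i>0}\gamma_i\phi_iv_i^\top$.

*Case $q_0\ge1$.* Let $q=q_0$, and define

$$
W=\sum_{\gamma_i>0}\frac{\min\{\gamma_i,\ell\}^2}{\gamma_i}\,\phi_iv_i^\top .
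$$

Then $\operatorname{tr}(W^*M)=\Gamma_\ell^2$, $\|W\|_F\le\Gamma_\ell$, $\|W\|\le\ell$ and $\|MW^*\|\le\ell^2$.

For $\varepsilon>0$, let $w=(\|H\|^2+\varepsilon)^{1/2}$, and consider the bounded Lipschitz vector field $X=w^{-q}W^*H$ on $\mathbb R^N$. Almost everywhere,

$$
\begin{aligned}
\operatorname{div}X&=w^{-q}\Big(\operatorname{tr}(W^*DH)-q\,\frac{\langle DH\,W^*H,H\rangle}{w^2}\Big)\\
&\ge w^{-q}\Big(\tfrac78\Gamma_\ell^2-q\,\ell(\ell+\tau_0)\Big)=\tfrac58\Gamma_\ell^2\,w^{-q}.
\end{aligned}
$$

Gaussian integration by parts states that $\mathbb E\operatorname{div}X(g)=\mathbb E\langle g,X(g)\rangle$. Since $\langle g,X\rangle\le\|Wg\|w^{1-q}$, Hölder's inequality gives

$$
\tfrac58\Gamma_\ell^2\,\mathbb Ew^{-q}\le(\mathbb E\|Wg\|^q)^{1/q}\,(\mathbb Ew^{-q})^{1-1/q}. \tag{14}
$$

We claim that

$$
(\mathbb E\|Wg\|^q)^{2/q}\le\Gamma_\ell^2+q\ell^2\le\tfrac54\Gamma_\ell^2.
$$

For $q\le2$, the first inequality follows from Jensen's inequality. For $q>2$, integration by parts for the field $\|Wg\|^{q-2}W^*Wg$ gives $\mathbb E\|Wg\|^q\le(\Gamma_\ell^2+q\ell^2)\,\mathbb E\|Wg\|^{q-2}$, and Jensen's inequality again finishes the claim.

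Now (14) yields $\mathbb Ew^{-q}\le(2/\Gamma_\ell)^q$. Let $\varepsilon\downarrow0$ and apply Markov's inequality to $\|H\|^{-q}$. The probability in the statement is at most $(2\lambda/5)^q$.

*Case $q_0<1$.* Since $\ell\le\Gamma_\ell$, we have $\Gamma_\ell^2<4\ell^2+\Gamma_\ell^2/2$. So $\gamma_1\ge\ell>\Gamma_\ell/\sqrt8$. The derivative of $\langle\phi_1,H\rangle$ along $v_1$ is therefore at least $\gamma_1-\tau_0\ge\Gamma_\ell/5$ almost everywhere. On almost every line parallel to $v_1$, the event lies in an interval of length $2\lambda$. Its probability is at most $2\lambda/\sqrt{2\pi}\le\lambda$. ∎

*Proof of Theorem 6.* Let $z=G^{-1/2}e$, so that $\|z\|=\|e\|_*\ge\|e\|/\sigma_+$. We have $\|Mz\|=\|K^{1/2}L_Te\|\ge\gamma_N\|z\|$. Part (i) now follows from the first claim of Lemma 7.

For part (ii), we first extend $\mathcal E$ to all of $\mathbb R^N$. Let $P(z)=z$ for $\|z\|\le R$, and $P(z)=R^2z/\|z\|^2$ otherwise. This map is $1$-Lipschitz, takes values in the ball of radius $R$, and pulls null sets back to null sets. So $\mathcal E\circ P$ is Lipschitz and satisfies the derivative bounds of Lemma 7 almost everywhere.

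The vector $z$ is Gaussian with covariance $s^2G^{-1}\succeq a^2I$, where $a=s/\sigma_+$. We may therefore write $z=z'+ag$, with $g$ standard Gaussian and independent of $z'$. Condition on $z'$, and set

$$
H(g)=a^{-1}\big(Mz+\mathcal E(P(z))\big).
$$

By Lemma 7 and (12), this map satisfies the hypotheses of Lemma 8 with $\tau_0=CbR$. On the event $\|e\|_*\le R$, we have $\mathrm{Spill}(e)=a^2\|H(g)\|^2/2$. The event in (13) thus implies $\|H(g)\|\le\lambda\Gamma_\ell/5$. Apply Lemma 8 and average over $z'$. ∎

**Remark 9** (Without the Two-Point Condition)**.** Under Assumption 4 alone, the same proof applies to $z\mapsto\Phi(Uz)$, with $b$ and $b_F$ replaced by $\beta$ and $\sqrt k\beta$. Lemma 5 with $e'=0$ bounds the distance from $\Phi(Uz)$ to $\Phi(\Delta(z))$. Hence, if $R$ is lazy and $\sqrt k\beta R\le c\Gamma_\ell$, then outside an event of probability $\lambda^q$, the condition $\|e\|_*\le R$ implies

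$$
\sqrt{2\,\mathrm{Spill}(e)}\ \ge\ \frac{\lambda\Gamma_\ell s}{5\sigma_+}-C(\Lambda+\beta R)\frac{\beta_SR^2}{\sigma_-}.
$$

So neither the use of the trace nor the $\sqrt m$ gain in $\beta$ depends on (6).

## 4 Matching Constructions

### 4.1 Setup

Fix $m,k\ge1$ and $\gamma,R>0$. A *normalized instance* is a model, smooth in $\theta$, that satisfies (5) and (6) with $\rho_0=\infty$ and has

$$
\theta_0=0,\quad\alpha=1,\quad h=\tfrac12,\quad T=\infty,\quad JJ^\top=I,\quad\gamma_1=\dots=\gamma_N=\gamma .
$$

Thus $\|e\|_*=\|e\|$ and $\Gamma=\sqrt N\gamma$.

We specify an instance by $F_S$ and a smooth map $\Psi:\mathbb R^n\to\mathbb R^N$ with $\Psi(0)=0$. The evaluation distribution is uniform on $m$ new inputs. On the $i$th of these, the model outputs $\sqrt m$ times the $i$th block of $k$ coordinates of $\Psi(\theta)$. Then $2\,\mathrm{Spill}=\|\Psi(\widehat\theta)\|^2$ and $K=D\Psi(0)^\top D\Psi(0)$. Writing $E=D\Psi(\theta)-D\Psi(0)$, we also have

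$$
\mathbb E_x\|J_x(\theta)-J_x(0)\|^2\le\min\{\|E\|_F^2,\ m\|E\|^2\}. \tag{15}
$$

For $e\sim\mathcal N(0,\frac{R^2}{4N}I)$, define the probability of an exceptional edit by

$$
\pi_\lambda=\Pr\big[\|e\|\le R\ \text{ and }\ \mathrm{Spill}(e)\le\lambda^2\gamma^2\|e\|^2/200\big].
$$

### 4.2 Results

Parts (a)–(c) below show that each of the two terms in $b$ and in $b_F$ is needed at its stated order. Part (d) matches the exponent in (13).

**Theorem 10** (Sharpness)**.** *There are normalized instances with each of the following properties.*

**(a)** *For any prescribed $e$ of norm $R$: $\beta_S=0$, $bR=2\gamma$, and $\mathrm{Spill}(e)=0$.*

**(b)** *$\beta_S=0$, $b_FR\le C\Gamma$, and $\mathrm{Spill}(e)=0$ whenever $\|e\|\ge R/8$.*

**(c)** *For any prescribed $\Lambda\ge4\gamma$: $\beta=0$, $bR\le C\gamma$, $b_FR\le C\Gamma$, and $\mathrm{Spill}(e)=0$ whenever $\|e\|\ge R/8$.*

**(d)** *For any $\nu\ge C$ and $0<\lambda\le\frac12$: $\beta_S=0$, $\beta R\le\nu\gamma$, and $\pi_\lambda\ge\frac13\lambda^{CN/\nu}$.*

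The radius $R$ is lazy in (a), (b) and (d). It is lazy in (c) once $\Lambda/\gamma$ exceeds a universal constant.

*Proof.* Rescale parameters and outputs so that $R=1$. In (a), (b) and (d), take $n=N$ and $F_S(\theta)=\theta$, so that $\widehat\theta=e$.

Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|\theta\|\le1/32$ and $0$ for $\|\theta\|\ge1/16$. Choose its radial profile independently of the dimension. The derivative of $\theta\mapsto\chi(\theta)\theta$ is then $C$-Lipschitz in operator norm.

(a) Take $\Psi(\theta)=\gamma(\theta-\|\theta\|^2e)$. Then $\Psi(e)=0$ and $E=-2\gamma e\theta^\top$. By (15) we may take $\beta=2\gamma$.

(b) Take $\Psi(\theta)=\gamma\chi(\theta)\theta$. By (15), $\beta\le C\sqrt m\gamma$, so $b_F\le C\Gamma$.

(c) Write $\theta=(v,w)\in\mathbb R^N\times\mathbb R^N$. For $0<\varepsilon\le1$, put $a=(2+\varepsilon^2)/\varepsilon$ and

$$
F_S(\theta)=v+\varepsilon(1-\chi(\theta))w,\qquad\Psi(\theta)=\gamma(v-aw).
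$$

Then $J=(I,0)$, $\beta=0$ and $\beta_S\le C\varepsilon$. Also $\Lambda=\gamma\sqrt{1+a^2}\le4\gamma/\varepsilon$ and $\Lambda_F=\sqrt N\Lambda$. These give the bounds on $b$ and $b_F$. As $\varepsilon$ varies, $\Lambda/\gamma$ takes every value in $[\sqrt{10},\infty)$.

Let $\|e\|\ge1/8$. The first GD step reaches $(e/2,0)$, in the region where $F_S=v+\varepsilon w$. The later iterates are $(e/2,0)+y_t(e,\varepsilon e)$, where

$$
y_1=0,\qquad y_{t+1}=y_t-\tfrac12\big((1+\varepsilon^2)y_t-\tfrac12\big).
$$

This sequence increases to $1/(2+2\varepsilon^2)$, so the iterates stay in that region. The limit satisfies $v=aw$, and hence $\Psi(\widehat\theta)=0$.

(d) We take $\Psi(\theta)=\gamma(\theta-Q(\theta))$. The map $Q$ will round many points to nearby centers while having a derivative of small Frobenius norm. Let

$$
p=160/\nu\le1/32,\qquad \delta_j=2^{-j},\qquad L=\lceil\log_2(160/\lambda)\rceil.
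$$

*Random partitions.* For $1\le j\le L$, choose a maximal $\delta_j$-separated subset of the torus $\mathbb R^N/\mathbb Z^N$. Lift it periodically to $\mathbb R^N$, and translate it by a uniform vector in $[0,1)^N$, independently for each $j$. Let $c_j(\theta)$ be a nearest point of this set, so that $\|\theta-c_j(\theta)\|\le\delta_j$. Let $\varrho_j(\theta)$ be the distance from $\theta$ to the union of the boundaries of its Voronoi cells.

Each cell is convex and contains the ball of radius $\delta_j/2$ about its center. Contract the cell about its center by the factor $1-4p$. By convexity, all points of the contracted cell have $\varrho_j\ge2p\delta_j$. The contracted cells fill a fraction $(1-4p)^N$ of the torus. So for each fixed $\theta$,

$$
\Pr\big[\varrho_j(\theta)\ge2p\delta_j\text{ for all }1\le j\le L\big]\ge(1-4p)^{NL}\ge\lambda^{CN/\nu}. \tag{16}
$$

Call $\theta$ *padded* if $1/8\le\|\theta\|\le1$ and the inequalities inside this probability hold. Markov's inequality gives $\Pr[\|e\|>1]\le1/4$. The chi-squared Chernoff bound gives $\Pr[\|e\|<1/8]\le(\exp(15/16)/16)^{N/2}<2/5$. By Fubini's theorem, we can fix the translations so that $e$ is padded with probability at least $\frac13\lambda^{CN/\nu}$.

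*The rounding map.* Let $c_0\equiv0$, and let $d_0(\theta)$ be the distance from $\theta$ to the complement of $\{1/16<\|\cdot\|<2\}$. Define

$$
d_j=\min\{\varrho_j,(d_{j-1}-p\delta_{j-1})_+\},\qquad\omega_j=\min\Big\{1,\frac{d_j}{p\delta_j}\Big\},\qquad Q_0=\sum_{j=1}^L\omega_j\,(c_j-c_{j-1}).
$$

Each $d_j$ is $1$-Lipschitz. At a padded point, induction gives $d_j\ge2p\delta_j$ for all $j$. There every $\omega_j$ equals $1$, and $Q_0=c_L$.

On the open set $\{d_j>0\}$, the vector $c_j-c_{j-1}$ is locally constant and has norm at most $5\delta_j$. The $j$th summand of $Q_0$ is thus locally $(5/p)$-Lipschitz on this set. It is continuous and vanishes elsewhere, so it is globally $(5/p)$-Lipschitz. Almost everywhere, its derivative has rank at most one and vanishes outside

$$
Z_j=\{0<d_j<p\delta_j\}.
$$

The sets $Z_j$ are disjoint, because $d_j>0$ forces $d_i>p\delta_i$ for all $i<j$. Hence $\|DQ_0\|_F\le5/p$ almost everywhere.

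*Smoothing.* Let $Q$ be the convolution of $Q_0$ with a smooth probability density supported in the ball of radius $\lambda p/800$. Then

$$
\|DQ\|_F\le5/p,\qquad \sup_\theta\|Q(\theta)-Q_0(\theta)\|\le\lambda/160,
$$

and $Q$ vanishes for $\|\theta\|\le1/32$. Therefore $D\Psi(0)=\gamma I$, and (15) allows $\beta=160\gamma/p=\nu\gamma$. At a padded point $e$,

$$
\|\Psi(e)\|\le\gamma(\delta_L+\lambda/160)\le\gamma\lambda/80\le\gamma\lambda\|e\|/10 .
$$

So every padded edit belongs to the event defining $\pi_\lambda$. ∎

**Corollary 11** (Frequency of Exceptional Edits)**.** *Let $C\le\nu\le c\sqrt m$ and $0<\lambda\le1/2$. Over normalized instances with $\beta_S=0$ and $\beta R\le\nu\gamma$,*

$$
\lambda^{CN/\nu}\le\sup\pi_\lambda\le\lambda^{cN/\nu}.
$$

*Proof.* For the upper bound, apply (13) with $\ell=\gamma$ and $s^2=R^2/(4N)$. The lower bound is Theorem 10(d). Its factor $1/3$ is absorbed because $N/\nu\ge1$ and $\lambda\le1/2$. ∎

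This is the middle row of the table in Section 1. The other rows are Theorem 6(i) and Theorem 10(b).

## 5 Conclusion and Limitations

The least eigenvalue of the overlap determines when non-linearity can first hide a single edit from the evaluation population. The trace determines when it can hide typical edits. Between these scales, most edits spill over even though the linear approximation may be inaccurate.

Our results concern full-batch GD on the squared loss of a smooth model, with a lazy fine-tuning Jacobian. Theorem 6(ii) needs a Gaussian component in the labels, and its bound scales with that component. By Theorem 10(a), no positive bound for all deterministic edits is possible in that range. The sharpness results are worst-case statements about perfectly conditioned instances, and particular architectures may admit stronger bounds. The construction in Theorem 10(d) also uses the fact that (5) compares population Jacobians only with their values at $\theta_0$. We have not determined the best exponent under stronger smoothness.

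## A Related Work

**Spillover and Forgetting.** The closest work is Awasthi et al. (2026). We take from it the problem, the smoothness assumption, and the division of the error into off-tangent motion and a Taylor remainder.

For a frozen kernel, the off-target change has a closed form. It was studied by Doan et al. (2021) and by Hidekel and Raviv (2026a), and it is the leading term in Theorem 6(i). Hidekel and Raviv (2026b) give an exact integral identity for a moving kernel and measure how long the frozen prediction remains useful. Springer et al. (2026) show, under a curvature-coupling condition, that fine-tuning drifts into sensitive directions even when it initially avoids them. Su and Zhang (2026) prove upper bounds on forgetting probabilities for a linear surrogate and test them on language models. We know of no earlier spillover lower bound for general smooth models that remains positive when the Taylor remainder can exceed the linear term.

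**Lazy Training.** Lemma 5 follows the line of Chizat et al. (2019) and Oymak and Soltanolkotabi (2019), who confine the iterates to a ball on which the Jacobian changes little. Boix-Adserà and Littwin (2023) removed the norm of the Jacobian from the approximation error for training outputs under gradient flow. The estimate $x\exp(-\tau x^2)\le C\tau^{-1/2}$ in our Step 3 plays the same role in their analysis. Lemma 5 concerns the parameters of discrete GD, and it bounds the Lipschitz constant of the error as a function of the labels.

**Probabilistic Tools.** Perturbing a worst-case input by Gaussian noise is the smoothed-analysis model of Spielman and Teng (2004). For linear maps, small-ball bounds whose exponent is the stable rank are due to Latała et al. (2007) and Rudelson and Vershynin (2015). Lemma 8 gives a bound of this kind for non-linear maps, using the method of Stein (1981). The construction in Theorem 10(d) uses padded random partitions (Bartal, 1996). Building Lipschitz maps from such partitions at several scales follows Lee and Naor (2005).

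## B Evaluating the Conditions for Two-Layer Networks

Take $k=1$, $T=\infty$ and

$$
f_\theta(x)=n_1^{-1/2}\sum_{j=1}^{n_1}a_j\,\phi(\langle w_j,x\rangle),
$$

with fixed signs $a_j$ and *arbitrary* pre-trained weights $w_j$. Suppose that $\phi'$ is $1$-Lipschitz and takes values in $[1/2,1]$. Let all inputs be unit vectors. Suppose the fine-tuning data matrix $X\in\mathbb R^{m\times d}$ satisfies $\frac14I\preceq XX^\top\preceq4I$. The evaluation distribution is otherwise arbitrary. Put

$$
\omega^2=\sum_{i=1}^m\mathbb E_x\langle x,x_i\rangle^2\le4,
$$

and assume $\omega>0$.

We have $J_x=\varphi(x)\otimes x$, where $\varphi(x)_j=n_1^{-1/2}a_j\phi'(\langle w_j,x\rangle)$. All inner products $\langle\varphi(x),\varphi(x')\rangle$ lie in $[1/4,1]$, and $\varphi(x)$ is $n_1^{-1/2}$-Lipschitz in $\theta$.

By the Schur product theorem, every $B\succeq0$ satisfies

$$
\tfrac14\operatorname{diag}(B)\preceq B\circ XX^\top\preceq4\operatorname{diag}(B).
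$$

Apply this to the Gram matrix of the vectors $\varphi(x_i)$, and to the Gram matrix of their changes between two parameter values. This gives $\sigma_{\min}\ge1/4$, $\sigma_{\max}\le2$, and (6) with $\beta_S=2/\sqrt{n_1}$.

We may also take $\beta=1/\sqrt{n_1}$, and $\Lambda_F^2\le\operatorname{tr}K\le1$. Hence $b_F\le9/\sqrt{n_1}$. By (4), $\Gamma^2\ge\omega^2/64$.

Now let $e\sim\mathcal N(\bar e,s^2I)$. Apply Theorem 6(ii) with $\ell=\gamma_1$ and $R=4(\|\bar e\|+2s\sqrt m)$. If the width satisfies

$$
n_1\ge C(\|\bar e\|^2+s^2m)/\omega^2,
$$

then $R$ is lazy and (12) holds. Therefore

$$
\mathrm{Spill}(e)\ge c\lambda^2s^2\omega^2\qquad\text{with probability at least }1-\lambda-\exp(-m/2).
$$

This includes evaluation distributions supported on fewer than $m$ points. For these, $\gamma_{\rm ov}=0$ and (1) gives no bound.
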